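\documentclass[draftclsnofoot, onecolumn, 12pt]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, paralist}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\def\mb{\mathbf}
\def\mc{\mathcal}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The network tracking capacity for black-box Lipschitz dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how unstable a system can be if a connected, undirected network of agents with linear observations is to track it with one information exchange per time-step. Khan and Jadbabaie named this limit the \emph{Network Tracking Capacity} (NTC) and bounded it from below using one linear estimator. We characterize it exactly for Lipschitz dynamics that the agents can only evaluate, at one batch of points per step. Each state component is a block of length~$m$, and both the error and the batch size must be bounded independently of~$m$. The NTC is the reciprocal of the infimum of a Laplacian-weighted two-norm over linear fusion rules, in which each agent may keep any finite number of estimates. Below this value, a time-invariant consensus+innovations estimator has bounded error. Above it, for some~$c>0$ and all large~$m$, a random smooth noise-free system forces every estimator, with high probability, to have an exponentially growing error for~$e^{cm}$ steps. This holds even with unlimited messages, memory and computation, and~$e^{cm}$ evaluations per step.

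We then evaluate the NTC,~$C$, when each of the~$N$ agents observes its own state component. On every $\Delta$-regular, $\Delta$-vertex-connected graph,~$C=\sqrt{(N-1)/(N-1-\Delta)}$, whatever the algebraic connectivity. On every connected graph,~$1-C^{-2}$ lies between~$1/(5\gamma)$ and~$1/\gamma$, where~$\gamma$ is the fractional domination number, and linear programming determines it within a factor of two.
\end{abstract}

\section{Introduction}\label{intro}
The literature on estimation with one information exchange per time-step offers two kinds of guarantees: (i) consensus+innovations estimators are stable when the two-norm of the system matrix is below a threshold set by the network~\cite{KJ,DM}; and (ii) estimators designed from the system matrix can track any jointly detectable linear system over a connected network~\cite{PM,MS,WM}. Khan and Jadbabaie~\cite{KJ} called their threshold the \emph{Network Tracking Capacity} (NTC), by analogy with channel capacity. It expresses the idea that a sparse network cannot combine its observations quickly enough to follow a very unstable system. A capacity, however, requires a converse. The thresholds in (i) are only sufficient, and the results in (ii) rule out a converse for known linear systems. This leaves open whether the NTC is a limit of the network or only of one estimator.

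We show that it is a limit of the network, once the dynamics are taken to be as general as the two-norm argument permits. That argument uses neither linearity nor a description of the model. It applies to every map with Lipschitz constant~$a$, it needs only one evaluation of the map per agent and step, and its bounds do not change when each state component is replaced by a block of length~$m$. We therefore study Lipschitz dynamics given as a black box, as when the model is a large simulation code. Sensing, communication and model evaluation each take place once per step, although many points may be evaluated in parallel. The error and the number of evaluations must be bounded independently of~$m$. The estimator is otherwise arbitrary.

We give two sets of results in this setting. \emph{Firstly}, we prove a capacity theorem with a strong converse, for every connected undirected graph and all linear observation models (Theorem~\ref{main}). The lower bound of~\cite{KJ} and the true NTC are, respectively,
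\[
C_{\rm KJ}=\frac{1}{\min_{W,B}\|W\otimes I_n-BD_H\|_2},\qquad
C=\frac{1}{\inf_{U,M,\Lambda}\|M\|_\Lambda}.
\]
The second formula makes three changes to the first: an agent may keep several estimates, indexed by~$U$; the weights in the fusion rule~$M$ are matrices; and the norm is weighted by a grounded Laplacian~$\Lambda$. Nothing further is gained from nonlinear or time-varying fusion, randomization, or unlimited messages and memory. For some~$c>0$ depending on the network and on~$a$, even~$e^{cm}$ evaluations per step do not suffice above~$C$.

\emph{Secondly}, we evaluate the NTC for the example studied in~\cite{KJ}, in which agent~$i$ observes the~$i$th state component. On a $\Delta$-regular, $\Delta$-vertex-connected graph, $C^{-2}$ is one minus the edge density (Theorem~\ref{regular}). This covers the circulant graphs for which~$C_{\rm KJ}$ was computed numerically in~\cite{KJ}. Within this class, a ring lattice and an expander of equal size and degree have the same capacity. On every connected graph, the fractional domination number determines~$1-C^{-2}$ within a factor of five (Theorem~\ref{domination}), and a design by linear programming attains at least half of it (Theorem~\ref{two}). For general networks, the formula for~$C$ is an infimum over estimators of unbounded size, and we do not reduce it to a finite program.

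The closest work is~\cite{KJ}, together with Das and Moura~\cite{DM}, who derive a sufficient threshold for a filter with matrix weights. The trade-off among observability, connectivity and communication is surveyed in~\cite{ZYFC}, again with sufficient conditions. We know of no earlier converse for the NTC. In control, Xie and Guo~\cite{XG} found the critical Lipschitz constant for stabilizing an unknown scalar system, and Li and Shi~\cite{LS} studied that question on networks. There the model is learned from the trajectory. Here it can be evaluated at any point, and the difficulty is that no agent knows the current state.

Several ingredients of the proofs are borrowed. Grounded Laplacians are standard multipliers for repeated nonlinearities~\cite{DRMJ}. Kharitenko and Scherer~\cite{KS} showed that a multiplier test for a \emph{given} feedback loop becomes exact when the dimension is free; we also optimize over the estimator, which need not be linear. Combining Gram matrices, Lipschitz extension and semidefinite duality is the method of performance estimation~\cite{RTBG}. Random orthogonal frames are a standard tool in lower bounds for parallel optimization~\cite{Nem,WWSMS}. Finite-rank approximation of Lipschitz maps by smoothing appears in~\cite{GK}; we need a version that respects a family of subspaces.

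Section~\ref{prelim} sets the notation, and Section~\ref{ps} defines the estimators and the NTC. Section~\ref{ntc} states the capacity theorem and proves achievability, while Section~\ref{converse} proves the converse. Section~\ref{scalar} evaluates the NTC for componentwise observations. Section~\ref{exam} gives two illustrations, and Section~\ref{conc} concludes.

\section{Preliminaries}\label{prelim}
We write~$\|\cdot\|$ for the Euclidean or Frobenius norm,~$\|\cdot\|_2$ for the induced two-norm, and~$\iota_j$ for the~$j$th coordinate vector of~$\mathbb{R}^n$. Smooth means infinitely differentiable.

\emph{System model}: The state~$\mb{x}_k\in\mathbb{R}^{n\times m}$ has~$n$ components, which are its rows. We call~$m$ the block length. The state and the observation of agent~$i$ obey
\begin{equation}\label{sys}
\mb{x}_{k+1}=f(\mb{x}_k)+\mb{v}_k,\qquad \mb{y}^i_k=H_i\mb{x}_k+\mb{r}^i_k,
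\end{equation}
where~$H_i$ is a fixed matrix with~$n$ columns. The initial state~$\mb{x}_0$ and the noises~$\mb{v}_k,\mb{r}_k^i$ are arbitrary matrices of norm at most one.

\emph{System instability}: We measure instability by a number~$a$ such that~$\|f(z)-f(z')\|\leq a\|z-z'\|$ for all~$z,z'\in\mathbb{R}^{n\times m}$. For smooth~$f$, this says that the Jacobian has two-norm at most~$a$ everywhere. The dynamics of~\cite{KJ} correspond to~$m=1$, $f(z)=Az$, and~$a=\|A\|_2$.

\emph{Network connectivity}: The agents form a connected undirected graph~$\mathbb{G}$ on~$\mc{V}=\{1,\ldots,N\}$, $N\geq2$, with diameter~$D$. The set~$\mc{N}_i$ consists of~$i$ and its neighbors. For~$S\subseteq\mc{V}$, let~$\mc{N}(S)=\bigcup_{i\in S}\mc{N}_i$ and~$\partial S=\mc{N}(S)\setminus S$. Stacking~$H_j$, $\mb{y}_k^j$ and~$\mb{r}_k^j$ over~$j\in\mc{N}_i$ gives~$\overline{H}_i$, $\overline{\mb{y}}_k^i$ and~$\overline{\mb{r}}_k^i$.

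\emph{Standard results}: We use the following facts.
\begin{enumerate}[(F1)]
\item A $1$-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a $1$-Lipschitz extension to the whole space~\cite{Kir}.
\item For a bilinear function on the product of a compact convex set and a convex set, both nonempty and finite-dimensional, the maximum over the first and the infimum over the second may be interchanged~\cite{Sion}.
\item A feasible semidefinite program with a strictly feasible dual has no duality gap~\cite{BV}.
\item If~$\zeta$ is uniform on the unit sphere of a $d$-dimensional subspace and~$z$ is fixed, then $\Pr(|\langle z,\zeta\rangle|>t\|z\|)\leq2e^{-dt^2/2}$ for~$t>0$~\cite{Ball}.
\item In a bipartite network with unlimited edge capacities, all demands can be met if no set of sinks demands more than the total supply of the sources adjacent to it~\cite{Gale}.
\end{enumerate}

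\section{Problem formulation: Single time-scale estimators}\label{ps}
We first define the general class of estimators to which the converse applies.

\begin{defn}[Estimator with budget~$q$]\label{est_def}
At each time~$k\geq0$, every agent~$i$ does the following, in order:
\begin{enumerate}[(i)]
\item it observes~$\mb{y}_k^i$;
\item it sends one message to each neighbor, all agents sending simultaneously;
\item it outputs an estimate~$\widehat{\mb{x}}_k^i$ and chooses at most~$q$ points of~$\mathbb{R}^{n\times m}$;
\item it receives the values of~$f$ at these points.
\end{enumerate}
Messages, estimates and points are arbitrary measurable functions of everything that the agent has received and of a shared random seed. The agents know~$\mathbb{G}$, $\{H_i\}$, $a$ and~$m$. They have no other access to~$f$.
\end{defn}

\begin{defn}[Network tracking capacity]\label{ntc_def}
A number~$a\geq0$ is \emph{trackable} if there are finite constants~$q$ and~$c_0$ with the following property. For every~$m$, some estimator with budget~$q$ satisfies $\mathbb{E}\|\widehat{\mb{x}}_k^i-\mb{x}_k\|^2\leq c_0$ for all~$i$ and~$k$, all $a$-Lipschitz~$f$, and all admissible initial states and noises. The NTC,~$C$, is the supremum of the trackable numbers.
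\end{defn}

We next define the much smaller class that attains the NTC. An \emph{ensemble} is a finite nonempty set~$U$ of \emph{members}, each with an \emph{owner}~$o(u)\in\mc{V}$. A \emph{fusion rule} from~$U$ to an ensemble~$U'$ is a matrix~$M=(M_{uv})_{u\in U',v\in U}$, with~$n\times n$ blocks, such that for some gain matrices~$K_u$,
\begin{equation}\label{rule}
M_{uv}=0\ \text{ unless }o(v)\in\mc{N}_{o(u)},\qquad \sum_{v\in U}M_{uv}=I_n-K_u\overline{H}_{o(u)}.
\end{equation}
A fusion rule from~$U$ to itself defines the \emph{ensemble estimator}
\begin{equation}\label{ens}
z_k^u=\sum_{v\in U}M_{uv}\widehat{z}_k^{\,v}+K_u\overline{\mb{y}}_k^{o(u)},\qquad \widehat{z}_{k+1}^{\,u}=f(z_k^u),\qquad \widehat{z}_0^{\,u}=0.
\end{equation}
An owner outputs~$z_k^u$ for one of its members. Every other agent fixes a neighbor that is closer to the set of owners. It outputs the value of~$f$ at that neighbor's previous estimate (zero at~$k=0$), and evaluates~$f$ at its own output. The budget is at most~$|U|$.

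An \emph{array} on~$U$ is a family~$e=(e_u)_{u\in U}$ of matrices in~$\mathbb{R}^{n\times d}$, for some~$d$, stacked vertically. An \emph{energy} on~$U$ is a form
\begin{equation}\label{energy}
\mc{E}(e)=\sum_{u}p_u\|e_u\|^2+\sum_{\{u,v\}}w_{uv}\|e_u-e_v\|^2=\tr\big(e^T(\Lambda\otimes I_n)e\big),\qquad p_u,w_{uv}\geq0.
\end{equation}
Its matrix~$\Lambda$ is a \emph{grounded Laplacian}, and its \emph{mass} is~$\sum_up_u$. The weights~$w_{uv}$ need not follow the edges of~$\mathbb{G}$. For~$\Lambda\succ0$ and a fusion rule~$M$ from~$U$ to itself, put
\begin{equation}\label{theta}
\|M\|_\Lambda\triangleq\|(\Lambda^{1/2}\otimes I_n)M(\Lambda^{-1/2}\otimes I_n)\|_2,\qquad \theta\triangleq\inf_{U,M,\Lambda}\|M\|_\Lambda^2.
\end{equation}
Thus,~$\|M\|_\Lambda^2$ is the least~$\lambda$ such that~$\mc{E}(Mg)\leq\lambda\mc{E}(g)$ for all arrays~$g$, whatever their number of columns. The rule~$M=I$ shows that~$\theta\leq1$.

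\subsection{Special cases}\label{special}
The first case below relates~\eqref{ens} to~\cite{KJ}. The other two show why nonlinearity and a limited budget are needed for a finite capacity. In those two cases, we assume that~$a\geq1$ and that~$\sum_iH_i^TH_i$ is invertible, and we fix matrices~$K_i$ with~$\sum_iK_iH_i=I_n$.

\subsubsection{One estimate per agent and scalar weights}
Let~$U=\mc{V}$ and~$M=W\otimes I_n-BD_H$. Here,~$W$ is stochastic with the sparsity of~$\mathbb{G}$, $B$ is block-diagonal, and~$D_H$ is block-diagonal with blocks~$\overline{H}_i^T\overline{H}_i$. Then~\eqref{ens} is the estimator of~\cite{KJ}. Taking~$\Lambda=I_N$ shows that~$C_{\rm KJ}\leq1/\sqrt{\theta}$.

\subsubsection{Linear dynamics}
Suppose that~$f$ is known to be linear. Each agent floods~$K_i\mb{y}_k^i$ through the network, and every holder applies~$f$ to it once per step. At time~$k+D$, every agent can form~$\sum_if^D(K_i\mb{y}_k^i)$, which equals~$\mb{x}_{k+D}$ up to a bounded noise term. Every~$a$ can thus be tracked with budget~$ND$.

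\subsubsection{Exponentially large budgets}
By flooding observations, each agent knows~$\mb{x}_k$ at time~$k+D$ up to a constant error~$c_1$. Let~$c_2=a^D(1+2c_1+D)$, and suppose that~$\|\widehat{\mb{x}}_k^i-\mb{x}_k\|\leq c_2$; for~$k<D$, the estimate~$f^k(0)$ achieves this. At time~$k$, the agent starts to iterate~$f$ on a $1$-net of the ball of radius~$c_2$ about its estimate. At time~$k+D$, it identifies a net point within~$1+2c_1$ of~$\mb{x}_k$ and outputs its~$D$th iterate, whose error is again at most~$c_2$. Every~$a$ can thus be tracked with budget~$D(2c_2+1)^{nm}$.

\section{Network tracking capacity}\label{ntc}
The following is our main result.

\begin{theorem}\label{main}
For every connected undirected graph and all observation matrices, the NTC of Definition~\ref{ntc_def} is~$C=1/\sqrt{\theta}$, with~$C=\infty$ if~$\theta=0$. More precisely:
\begin{enumerate}[(a)]
\item If~$a\|M\|_\Lambda<1$, then the ensemble estimator~\eqref{ens} has an error bounded uniformly in~$k$, in~$m$, and over all $a$-Lipschitz~$f$.
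\item If~$a>1/\sqrt{\theta}$, then there are constants~$b>1$, $c>0$ and~$m_0$, depending only on~$\mathbb{G}$, $\{H_i\}$ and~$a$, with the following property. For each~$m\geq m_0$, there is a probability distribution on pairs~$(f,\mb{x}_0)$, with~$f$ smooth and $a$-Lipschitz and~$\|\mb{x}_0\|\leq1$, such that, with zero noise, every estimator with budget~$q\leq e^{cm}$ satisfies
\begin{equation}\label{strong}
\Pr\Big(\|\widehat{\mb{x}}_k^i-\mb{x}_k\|\geq c\,b^k\ \text{ for all }i\in\mc{V}\text{ and all }k\leq e^{cm}\Big)\geq1-e^{-cm}.
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) gives~$C\geq1/\sqrt{\theta}$. Letting~$m\to\infty$ in~\eqref{strong} gives~$C\leq1/\sqrt{\theta}$. We prove (a) here and (b) in Section~\ref{converse}. When~$\sum_iH_i^TH_i$ is invertible, Section~\ref{special} shows that the budget in (b) is the largest possible, up to the constant in the exponent.

\begin{proof}[Proof of (a)]
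Let~$\mc{E}$ be the energy of~$\Lambda$, and put~$e_k^u=z_k^u-\mb{x}_k$ and~$g_k^u=\widehat{z}_k^{\,u}-\mb{x}_k$. From~\eqref{rule},
\[
e_k^u=(Mg_k)_u+K_u\overline{\mb{r}}_k^{o(u)},\qquad g_{k+1}^u=f(\mb{x}_k+e_k^u)-f(\mb{x}_k)-\mb{v}_k.
\]
The map~$e\mapsto f(\mb{x}_k+e)-f(\mb{x}_k)$ fixes zero and is $a$-Lipschitz. It therefore multiplies each term of~\eqref{energy} by at most~$a^2$. Since~$\sqrt{\mc{E}}$ is a norm,
\[
\sqrt{\mc{E}(g_{k+1})}\leq a\|M\|_\Lambda\sqrt{\mc{E}(g_k)}+c_3\big(\|\mb{v}_k\|+\max_i\|\mb{r}_k^i\|\big),
\]
with~$c_3$ independent of~$m$. As~$\Lambda\succ0$, the errors of the owners are uniformly bounded. Any other agent has an error at most one plus~$a$ times the previous error of its chosen neighbor, and it is at most~$D$ hops from an owner.
\end{proof}

The same recursion bounds the mean-squared error under random noises with bounded second moments. We now give general bounds on the NTC. Define
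\[
\nu\triangleq\inf\Big\|\sum_{i\in\mc{V}}p_i(I_n-K_i\overline{H}_i)^T(I_n-K_i\overline{H}_i)\Big\|_2,
\]
where the infimum is over probability vectors~$p$ and matrices~$K_i$.

\begin{lem}\label{bounds}
We have~$\nu^{-1/(2D)}\leq C\leq\nu^{-1/2}$. If some~$\overline{H}_i$ has rank~$n$, then~$C=\infty$; otherwise,~$C\leq\sqrt{n}$. Moreover,~$C>1$ if and only if~$\sum_iH_i^TH_i$ is invertible.
\end{lem}
\begin{proof}
Take~$U,M,\Lambda$ as in~\eqref{theta}, with the mass scaled to one. Applying~$M$ to an array whose entries all equal~$\zeta\in\mathbb{R}^n$ gives
\[
\sum_up_u\|(I_n-K_u\overline{H}_{o(u)})\zeta\|^2\leq\|M\|_\Lambda^2\|\zeta\|^2.
\]
Replacing the gains of each agent's members by their $p$-weighted average does not increase the left side. Hence,~$\nu\leq\theta$.

For the lower bound, suppose that all agents hold a common forecast~$\widehat{z}$ of~$\mb{x}_k$, initially zero. Agent~$i$ floods~$z^i=\widehat{z}+K_i(\overline{\mb{y}}_k^i-\overline{H}_i\widehat{z})$, and every holder applies~$f$ to it once per step. Meanwhile, each agent outputs its own iterate. At time~$k+D$, all agents form the common forecast~$\sum_ip_if^D(z^i)$. By the Cauchy--Schwarz inequality, and up to a bounded noise term, this multiplies the error by at most a factor that can be made arbitrarily close to~$a^D\sqrt{\nu}$. Thus, every~$a<\nu^{-1/(2D)}$ is trackable with budget~$N$.

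If some~$\overline{H}_i$ has rank~$n$, then~$\nu=0$. Otherwise, each~$I_n-K_i\overline{H}_i$ fixes a unit vector, and taking traces gives~$\nu\geq1/n$. A nonzero vector in the kernel of every~$H_i$ gives~$\nu\geq1$. If there is none, take~$p$ uniform and let~$I_n-K_i\overline{H}_i$ be the orthogonal projection onto~$\ker\overline{H}_i$; this gives~$\nu<1$.
\end{proof}

\section{The converse}\label{converse}
We prove Theorem~\ref{main}(b) in four steps, assuming~$\theta>0$. First, duality gives values of~$f$, at any finite set of points, that defeat all linear fusion rules. Second, we show that one finite set can stand in for all the points that the agents might choose. Third, we arrange the resulting maps in a cycle along which the error grows. Finally, we embed the cycle at random in a high dimension, where arbitrary estimators do no better than linear fusion.

\subsection{Finite-horizon duality}
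A \emph{$T$-step plan} from an ensemble~$U_0$ consists of ensembles~$U_1,\ldots,U_T$, fusion rules~$M_t$ from~$U_{t-1}$ to~$U_t$, and energies~$\mc{E}_t$ on~$U_t$ for~$0\leq t\leq T$. We require that~$\mc{E}_T$ have mass one and that
\begin{equation}\label{plan}
\mc{E}_t(M_tg)\leq\mc{E}_{t-1}(g)\qquad\text{for all arrays $g$ on $U_{t-1}$},\quad 1\leq t\leq T.
\end{equation}
The energies need not be definite. For an array~$e$ on~$U_0$, let~$\Phi_T(e)$ be the infimum of~$\mc{E}_0(e)$ over all $T$-step plans. Identity rules, with the energy~$\|e_u\|^2$ at every step, show that
\begin{equation}\label{trivial}
\Phi_T(e)\leq\min_u\|e_u\|^2.
\end{equation}
Let~$e^\circ$ be an array with one member per agent, all of whose entries equal the same unit vector.

\begin{lem}\label{loop}
For every~$T\geq0$, we have~$\Phi_T(e^\circ)\geq\theta^{T+2D}$.
\end{lem}
\begin{proof}
Take a $T$-step plan, and let~$\beta=\mc{E}_0(e^\circ)$, which is the mass of~$\mc{E}_0$. Copying a member to the same agent or to a neighbor is allowed by~\eqref{rule}, with zero gain. We use this to extend the plan at both ends.

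Before the plan, put a single member at agent~$1$, with energy~$\beta\|\cdot\|^2$. Make~$N$ copies of it and move them to the~$N$ agents in~$D$ steps, using the energy~$\mc{E}_0$ for the copies. After the plan, move the members of~$U_T$ into~$\mc{N}_1$ in~$D-1$ steps, keeping the energy~$\mc{E}_T$. In one more step, agent~$1$ averages them with the weights~$p_u$ of~$\mc{E}_T$. Give the resulting single member the energy~$\|\cdot\|^2$. The added steps satisfy~\eqref{plan}, the last one by Jensen's inequality.

Relabel the stages~$0,\ldots,J$, where~$J=T+2D$. For~$t<J$, add~$\varepsilon_t\sum_u\|e_u\|^2$ to~$\mc{E}_t$, where the~$\varepsilon_t$ are positive and~$\varepsilon_{t-1}\geq\|M_t\|_2^2\,\varepsilon_t$ for~$1\leq t<J$. This makes the energies definite and preserves~\eqref{plan}, and~$\varepsilon_0$ may be arbitrarily small. Identify~$U_J$ with~$U_0$ and let~$\lambda=(\beta+\varepsilon_0)^{1/J}$, so that~$\mc{E}_0=\lambda^J\mc{E}_J$.

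Let~$U$ be the disjoint union of~$U_0,\ldots,U_{J-1}$. Together, the~$M_t$ form a fusion rule~$M$ from~$U$ to itself. For an array~$g$ with parts~$g^{(t)}$ on~$U_t$, put~$\mc{E}(g)=\sum_{t<J}\lambda^t\mc{E}_t(g^{(t)})$. Then
\[
\mc{E}(Mg)=\sum_{t=1}^{J}\lambda^t\mc{E}_t(M_tg^{(t-1)})\leq\lambda\mc{E}(g).
\]
Hence,~$\theta^J\leq\beta+\varepsilon_0$. Let~$\varepsilon_0\to0$ and take the infimum over plans.
\end{proof}

\begin{lem}\label{dual}
Let~$T\geq1$ and let~$e$ be an array on~$U$. There is an array~$g$ on~$U$ such that
\begin{equation}\label{contr}
\|g_u\|\leq\|e_u\|,\qquad\|g_u-g_v\|\leq\|e_u-e_v\|\qquad\text{for all }u,v\in U,
\end{equation}
and~$\Phi_{T-1}(Mg)\geq\Phi_T(e)$ for every fusion rule~$M$ from~$U$ to any ensemble.
\end{lem}
\begin{proof}
After squaring, the conditions~\eqref{contr} are linear inequalities in~$\Gamma=gg^T$. They define a nonempty compact convex set~$\mc{K}$ of positive semidefinite matrices of size~$n|U|$.

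Let~$\mc{Q}$ be the set of matrices~$M^T(\Lambda'\otimes I_n)M$, where~$M$ is a fusion rule from~$U$ to some~$U'$, and~$\Lambda'$ is the matrix of the initial energy of a $(T-1)$-step plan from~$U'$. This set is nonempty. It is also convex: given two rules with their plans, run them side by side on disjoint ensembles, and multiply their energies by~$\lambda$ and~$1-\lambda$.

Fix~$Q\in\mc{Q}$, and attach multipliers~$p_u,w_{uv}\geq0$ to the squared conditions~\eqref{contr}. The dual of maximizing~$\tr(Q\Gamma)$ over~$\mc{K}$ is to minimize~$\mc{E}(e)$ over energies with~$\Lambda\otimes I_n\succeq Q$. It is strictly feasible, as is seen by taking all multipliers large. Each such energy, followed by the rule and the plan that define~$Q$, forms a $T$-step plan from~$U$. By (F3),~$\max_{\Gamma\in\mc{K}}\tr(Q\Gamma)\geq\Phi_T(e)$.

By (F2), a single~$\Gamma\in\mc{K}$ satisfies~$\tr(Q\Gamma)\geq\Phi_T(e)$ for all~$Q\in\mc{Q}$. Any factorization~$\Gamma=gg^T$ gives the required array.
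\end{proof}

\subsection{Finite-rank approximation}
In the next lemma, it is essential that the finite set~$X$ does not depend on the map~$G$.

\begin{lem}\label{round}
Let~$Z_1,\ldots,Z_N$ be linear subspaces of a Euclidean space~$E$, let~$\xi\in E\setminus\bigcup_iZ_i$, and let~$\ell>1$. There are a finite set~$X\subset E$, containing~$0$ and~$\xi$, and a number~$\eta>0$ with the following property. For every $1$-Lipschitz map~$G$ from~$E$ to a Euclidean space, there is a smooth, bounded, $\ell$-Lipschitz map~$F$ such that, for each~$L\in\{\{0\},\{\xi\},Z_1,\ldots,Z_N\}$,
\[
\dist(z,L)\leq\eta\quad\Longrightarrow\quad F(z)\in\conv G(X\cap L).
\]
\end{lem}
\begin{proof}
List~$\{\xi\}$, $\{0\}$, the~$Z_i$ and all their intersections as~$L_1,\ldots,L_r$, without repetition and in order of nondecreasing dimension. Let~$\ell_0=\ell^{1/(r+1)}$. We first construct $\ell_0^{\,j}$-Lipschitz maps~$\pi_j:E\to E$ and numbers~$\eta_j>0$ such that
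\begin{enumerate}[(i)]
\item $\pi_j$ maps every listed set into itself; and
\item $\pi_j$ maps the closed $\eta_j$-neighborhood of~$L_l$ into~$L_l$ for each~$l\leq j$.
\end{enumerate}
Let~$\pi_0$ be the identity and~$\eta_0=1$. For a small~$\varepsilon>0$, let~$\pi'$ move each point straight toward its nearest point in~$L_j$, changing its distance~$t$ from~$L_j$ to
\[
\min\{t,\max\{0,\varepsilon-\ell_0(\varepsilon-t)\}\}.
\]
This function of~$t$ is $\ell_0$-Lipschitz and vanishes at zero, so~$\pi'$ is $\ell_0$-Lipschitz. The map~$\pi'$ moves only points within~$\varepsilon$ of~$L_j$, moves them by at most~$\varepsilon$, and sends the $\varepsilon(1-1/\ell_0)$-neighborhood of~$L_j$ into~$L_j$. Put~$\pi_j=\pi_{j-1}\circ\pi'$. Then (ii) holds with~$\eta_j=\min\{\eta_{j-1}-\varepsilon,\varepsilon(1-1/\ell_0)\}$.

To check (i), let~$z$ belong to a listed set~$L$. If~$\pi'(z)=z$ or~$L_j\subseteq L$, then~$\pi'(z)\in L$, and we are done. Otherwise,~$\dist(z,L_j)\leq\varepsilon$. Disjoint listed sets are at a positive distance, so for small~$\varepsilon$ the sets~$L$ and~$L_j$ meet, and both are subspaces. Their intersection has smaller dimension than~$L_j$, and so it occurs earlier in the list. On~$L$, the seminorms~$\dist(\cdot,L_j)$ and~$\dist(\cdot,L\cap L_j)$ have the same kernel and are therefore equivalent. For small~$\varepsilon$, it follows that~$\pi'(z)$ is within~$\eta_{j-1}$ of~$L\cap L_j$. Thus,~$\pi_j(z)\in L\cap L_j$, which proves (i).

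Now let~$\eta=\eta_r/3$, and let~$\phi$ be a smooth probability density supported in the ball of radius~$\eta$ about zero. Choose~$0<h\leq\eta$ with~$1+h\int\|\nabla\phi\|\leq\ell_0$. Let~$\mathrm{pr}$ be the projection onto the ball~$\{z:\|z\|\leq\|\xi\|\}$. It is $1$-Lipschitz and does not increase the distance to any listed set. Let~$y\mapsto[y]$ be a measurable map of this ball to a finite set, with~$\|[y]-y\|\leq h$. Define
\[
s(y)=\pi_r([\mathrm{pr}(y)]),\qquad X=s(E),\qquad F(z)=\int_E\phi(z-y)\,G(s(y))\,dy.
\]
The set~$X$ is finite, and~$F$ is smooth and bounded. If~$\dist(z,L)\leq\eta$ and~$\|z-y\|\leq\eta$, then $[\mathrm{pr}(y)]$ is within~$3\eta$ of~$L$, so that~$s(y)\in X\cap L$. This proves the stated implication and shows that~$0,\xi\in X$. Finally,~$G\circ s$ differs by at most~$\ell_0^rh$ from the $\ell_0^r$-Lipschitz map~$G\circ\pi_r\circ\mathrm{pr}$. Hence, the Lipschitz constant of~$F$ is at most~$\ell_0^r+\ell_0^rh\int\|\nabla\phi\|\leq\ell$.
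\end{proof}

\subsection{A cycle of scenes}
A \emph{scene}~$\sigma=(\xi,P_1,\ldots,P_N)$ consists of a matrix~$\xi\in\mathbb{R}^{n\times d}$ and~$d\times d$ orthogonal projections~$P_i$ such that~$\overline{H}_i\xi P_i=\overline{H}_i\xi$. We write
\[
Z_i=\{z\in\mathbb{R}^{n\times d}:zP_i=z\},\qquad\text{so that}\quad\dist(z,Z_i)=\|z(I-P_i)\|.
\]
One should think of~$\xi$ as the state, of~$P_i$ as the directions known to agent~$i$, and of~$Z_i$ as the points that this agent can form. Let~$\Phi_T(\sigma)$ be the infimum of~$\Phi_T(e)$ over all ensembles and all arrays with~$e_u\in Z_{o(u)}-\xi$. By~\eqref{trivial},
\begin{equation}\label{far}
\dist(\xi,Z_i)^2\geq\Phi_T(\sigma)\qquad\text{for all }i.
\end{equation}
A \emph{transition} from~$\sigma$ to a scene~$\sigma'$ is a smooth bounded map~$F:\mathbb{R}^{n\times d}\to\mathbb{R}^{n\times d'}$ such that~$F(\xi)=\xi'$ and, for some~$\eta>0$,
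\begin{equation}\label{trans}
F(z)=0\ \text{ if }\|z\|\leq\eta,\qquad F(z)\in Z_i'\ \text{ if }\dist(z,Z_j)\leq\eta\text{ for some }j\in\mc{N}_i.
\end{equation}

\begin{lem}\label{step}
Let~$T\geq1$, $\ell>1$ and~$\Phi_T(\sigma)>0$. There is an $\ell$-Lipschitz transition from~$\sigma$ to a scene~$\sigma'$ with~$\Phi_{T-1}(\sigma')\geq\Phi_T(\sigma)$.
\end{lem}
\begin{proof}
By~\eqref{far}, Lemma~\ref{round} applies and gives a finite set~$X$. Let~$U$ consist of the pairs~$(j,s)$ with~$s\in X\cap Z_j$. The owner of~$(j,s)$ is~$j$, and we put~$e_{(j,s)}=s-\xi$. Then~$\Phi_T(e)\geq\Phi_T(\sigma)$. Take~$g$ from Lemma~\ref{dual}. By~\eqref{contr}, the entry~$g_{(j,s)}$ depends only on~$s$, and we denote it by~$g_s$. Note that every agent~$i$ owns the member~$(i,0)$. Define
\[
\xi'=-g_0,\qquad G(\xi)=\xi',\qquad G(s)=g_s-g_0\quad\text{for }s\in X\cap\textstyle\bigcup_jZ_j.
\]
This map is $1$-Lipschitz by~\eqref{contr}, and~$G(0)=0$. Extend it by (F1), and take~$F$ from Lemma~\ref{round}. Let~$P_i'$ project onto the span of the rows of~$\overline{H}_i\xi'$ and the rows of all~$G(s)$ with~$s\in X\cap Z_j$, $j\in\mc{N}_i$. This defines a scene~$\sigma'$, and~$F$ is a transition to it.

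Every~$z\in Z_i'$ can be written as~$K\overline{H}_i\xi'+\sum A_{(j,s)}G(s)$, for suitable matrices~$K$ and~$A_{(j,s)}$, where the sum is over members with~$j\in\mc{N}_i$. Therefore,
\begin{equation}\label{span}
z-\xi'=(I_n-K\overline{H}_i)g_{(i,0)}+\sum A_{(j,s)}\big(g_{(j,s)}-g_{(i,0)}\big).
\end{equation}
The coefficients on the right satisfy~\eqref{rule} for a member owned by~$i$. Thus, every array in the definition of~$\Phi_{T-1}(\sigma')$ equals~$Mg$ for some fusion rule~$M$. Lemma~\ref{dual} gives~$\Phi_{T-1}(\sigma')\geq\Phi_T(e)$.
\end{proof}

\begin{lem}\label{cycle}
Let~$a_1>1/\sqrt{\theta}$. There are periodic sequences of scenes~$\sigma_k=(\xi_k,P_{1,k},\ldots,P_{N,k})$ and of transitions~$F_k$ from~$\sigma_k$ to~$\sigma_{k+1}$, constants~$b>1$ and~$\rho\in(0,1]$, and numbers~$\kappa_k\geq b^k$, such that~$\kappa_0=1$, $\|\xi_0\|\leq1$, and, for all~$i$ and~$k$,
\[
\|\xi_k(I-P_{i,k})\|\geq\rho,\qquad \kappa_{k+1}\leq a_1\kappa_k,\qquad (\kappa_{k+1}/\kappa_k)F_k\ \text{is $a_1$-Lipschitz}.
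\]
\end{lem}
\begin{proof}
Choose~$a_0\in(1/\sqrt{\theta},a_1)$. Choose~$T\geq1$ so large that~$\rho=\theta^{D+T/2}$ satisfies~$b\triangleq a_0(\rho/2)^{1/T}>1$.

Apply Lemma~\ref{dual} to~$e^\circ$. By~\eqref{contr}, all entries of the resulting array~$g$ equal one matrix~$-\xi_0$, with~$\|\xi_0\|\leq1$. Let~$P_{i,0}$ project onto the row space of~$\overline{H}_i\xi_0$. As in~\eqref{span}, with an empty sum, every array in the definition of~$\Phi_{T-1}(\sigma_0)$ has the form~$Mg$. Lemma~\ref{loop} thus gives~$\Phi_{T-1}(\sigma_0)\geq\rho^2$.

Apply Lemma~\ref{step} repeatedly, with~$\ell=a_1/a_0$. This gives scenes~$\sigma_1,\ldots,\sigma_{T-1}$ and transitions $F_0,\ldots,F_{T-2}$ with~$\Phi_{T-1-k}(\sigma_k)\geq\rho^2$. The distance bound follows from~\eqref{far}.

To return to~$\sigma_0$, take a smooth function~$\psi$ that equals one near zero, vanishes on~$[3\rho/4,\infty)$, and has~$|\psi'|\leq2/\rho$. Put
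\[
F_{T-1}(z)=\psi(\|z-\xi_{T-1}\|)\,\xi_0.
\]
This map is $(2/\rho)$-Lipschitz. It vanishes within~$\rho/4$ of each subspace~$Z_i$ of~$\sigma_{T-1}$, so it is a transition to~$\sigma_0$. Extend both sequences with period~$T$, and let~$\kappa_k=a_0^k(\rho/2)^{\lfloor k/T\rfloor}$.
\end{proof}

\subsection{Random embedding}
\begin{proof}[Proof of Theorem~\ref{main}(b)]
Choose~$1/\sqrt{\theta}<a_1<a_2<a$ and apply Lemma~\ref{cycle}. Note that~$a_2>1$. Let~$d_k$ be the number of columns of~$\xi_k$, and let~$d=\max_kd_k$. By periodicity, the~$F_k$ are uniformly bounded, and one~$\eta\leq\rho/2$ serves for all of them in~\eqref{trans}.

Take a smooth function~$\chi:[0,\infty)\to[0,1]$ that equals one up to~$1+\max_k\|\xi_k\|$, vanishes from some~$R$ onward, and satisfies
\[
a_1\sup|\chi'|\,\sup_{k,z}\|F_k(z)\|\leq a_2-a_1.
\]
None of these choices depends on~$m$. Put~$t=\eta/(R\sqrt{d})$ and~$c=t^2/8$. For~$m>d+1$, let~$\bar{k}=\lfloor e^{cm}\rfloor$.

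\emph{The system.} Let~$\Xi_k\in\mathbb{R}^{d_k\times(m-1)}$, $k\geq0$, be independent, uniformly distributed matrices with orthonormal rows. For~$z\in\mathbb{R}^{n\times(m-1)}$, define
\[
f_k(z)=\kappa_{k+1}\,\chi(\|z\|/\kappa_k)\,F_k(z\Xi_k^T/\kappa_k)\,\Xi_{k+1}.
\]
Each~$f_k$ is smooth and $a_2$-Lipschitz, and it has a bound that does not depend on the random matrices. We combine these maps into one time-invariant system by using the last column of the state as a clock. Write a point of~$\mathbb{R}^{n\times m}$ as~$[z,\tau]$, with~$\tau\in\mathbb{R}^n$. Let~$\omega:\mathbb{R}\to[0,1]$ be smooth and supported in~$(-1/2,1/2)$, with~$\omega(0)=1$. Set
\[
f([z,\tau])=\Big[\ \sum_{l=0}^{\bar{k}}\omega(\tau_1/\Omega-l)f_l(z),\ \ \tau+\Omega\,\iota_1\Big],\qquad\mb{x}_0=[\xi_0\Xi_0,0].
\]
At most one term of the sum is nonzero at any point. The diagonal blocks of the Jacobian of~$f$ have two-norm at most~$a_2$. Its only other nonzero block has two-norm at most~$\sup|\omega'|\max_{l\leq\bar{k}}\sup_z\|f_l(z)\|/\Omega$. Hence,~$f$ is $a$-Lipschitz for a sufficiently large deterministic~$\Omega$. The noise-free trajectory is
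\[
\mb{x}_k=[\kappa_k\xi_k\Xi_k,\ k\Omega\,\iota_1],\qquad k\leq\bar{k}.
\]

\emph{A modified run.} Fix an estimator. A chosen point~$[z,\tau]$ \emph{addresses}~$l\in\{0,\ldots,\bar{k}\}$ if~$|\tau_1/\Omega-l|<1/2$. We treat the estimate at time~$k$ as one more chosen point, which addresses~$k$ regardless of its last column and receives no answer. A point chosen by agent~$i$ at time~$k\leq\bar{k}$ is \emph{lucky} if it addresses some~$l\geq k$ and
\begin{equation}\label{lucky}
\|z\|\leq R\kappa_l,\qquad\|z\Xi_l^T(I-P)\|>\eta\kappa_l,\qquad\text{where }P=\begin{cases}P_{i,k},&l=k,\\0,&l>k.\end{cases}
\end{equation}
In the \emph{modified run}, the first block of the answer to each lucky point is replaced by zero. If the modified run contains no lucky point, then it coincides with the true run.

Let~$\mc{F}_k$ denote the seed together with~$\Xi_0,\ldots,\Xi_k$. We claim that, in the modified run, everything that agent~$i$ knows when it chooses its points at time~$k$ is a function of~$\mc{F}_{k-1}$ and~$P_{i,k}\Xi_k$.

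The observations~$\overline{\mb{y}}_k^i$ have this property because~$\overline{H}_i\xi_k=\overline{H}_i\xi_kP_{i,k}$. This proves the claim for~$k=0$. If it holds at time~$k$, then all knowledge and all points chosen at that time are functions of~$\mc{F}_k$. Consider the answer to such a point, chosen by an agent~$j\in\mc{N}_i$. Its last column is determined by the point. For its first block, there are three cases.
\begin{enumerate}[(i)]
\item If the point addresses some~$l<k$, or nothing, then the block is a function of~$\mc{F}_k$.
\item If it addresses~$l>k$, then the block is zero. This follows from the modification if the point is lucky, and from the cutoff~$\chi$ or the first part of~\eqref{trans} if it is not.
\item If it addresses~$k$, then the block is~$w\Xi_{k+1}$, where~$w$ is a function of~$\mc{F}_k$. Either~$w=0$ or the second part of~\eqref{trans} applies. In both cases,~$w=wP_{i,k+1}$.
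\end{enumerate}
Thus, all the answers that can reach agent~$i$ by time~$k+1$ are functions of~$\mc{F}_k$ and~$P_{i,k+1}\Xi_{k+1}$. The claim follows by induction.

\emph{Lucky points are rare.} Consider one point chosen by agent~$i$ at time~$k$ in the modified run. Condition on~$\mc{F}_{k-1}$ and~$P_{i,k}\Xi_k$. By the claim, this fixes~$z$, $l$ and~$P$ in~\eqref{lucky}. For a unit row vector~$\upsilon$ with~$\upsilon P=0$, the vector~$\upsilon\Xi_l$ is conditionally uniform on the unit sphere of a subspace of dimension at least~$m-1-d$.

Apply (F4) to each row of~$z$ and each~$\upsilon$ in an orthonormal basis of~$\ker P$. Outside an event of probability at most~$2nd\,e^{-(m-1-d)t^2/2}$, we obtain
\[
\|z\Xi_l^T(I-P)\|\leq t\sqrt{d}\,\|z\|=\eta\|z\|/R,
\]
and the point is not lucky. There are at most~$N(q+1)(\bar{k}+1)\leq4Ne^{2cm}$ points. The probability that any of them is lucky is therefore at most
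\[
8Nnd\,e^{2cm-4c(m-1-d)},
\]
which is at most~$e^{-cm}$ for all~$m$ beyond some~$m_0$.

\emph{The error.} Suppose that no point is lucky, and write~$\widehat{\mb{x}}_k^i=[z,\tau]$. If~$\|z\|>R\kappa_k$, then the error is at least~$(R-\|\xi_k\|)\kappa_k\geq\kappa_k$. Otherwise,
\[
\|\widehat{\mb{x}}_k^i-\mb{x}_k\|\geq\|(z\Xi_k^T-\kappa_k\xi_k)(I-P_{i,k})\|\geq(\rho-\eta)\kappa_k\geq\rho\kappa_k/2.
\]
Since~$\kappa_k\geq b^k$ and~$c\leq\eta\leq\rho/2$, this proves~\eqref{strong}.
\end{proof}

\section{Componentwise observations}\label{scalar}
From here on,~$n=N$ and~$H_i=\iota_i^T$, as in the examples of~\cite{KJ}. After the exchange of messages, the agents that observe component~$j$ are exactly those in~$\mc{N}_j$. It is convenient to work with
\[
\delta\triangleq1-C^{-2}=1-\theta.
\]

\subsection{Expansion bounds}
We bound~$\delta$ from both sides by conditions on the vertex expansion of~$\mathbb{G}$. The upper bound uses the standard correspondence between energies and random walks~\cite{LP}.

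\begin{lem}\label{upper}
There is a random nonempty set~$\mc{R}\subseteq\mc{V}$ such that
\begin{equation}\label{rset}
\Pr\big(\mc{R}\subseteq\mc{N}(S),\ \mc{R}\not\subseteq S\big)\geq\delta\Pr(\mc{R}\not\subseteq S)\qquad\text{for all nonempty }S\subseteq\mc{V}.
\end{equation}
\end{lem}
\begin{proof}
Take~$U,M,\Lambda$ as in~\eqref{theta}, with mass one. Start a random walk at the member~$u$ with probability~$p_u$. From~$u$, it moves to~$v$ or stops, with probabilities proportional to~$w_{uv}$ and~$p_u$. Since~$\Lambda\succ0$, it stops almost surely. Let~$\mc{R}$ be the set of owners of the members that it visits.

For~$Y\subseteq\mc{V}$, let~$h_u$ be the probability that a walk from~$u$ visits a member owned in~$Y$. Then~$h_u=1$ if~$o(u)\in Y$, and~$(\Lambda h)_u=0$ otherwise. Hence,~$h$ minimizes~$h^T\Lambda h$ among the vectors that equal one on the members owned in~$Y$. The minimum is
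\[
h^T\Lambda h=\mb{1}^T\Lambda h=\sum_up_uh_u=\Pr(\mc{R}\cap Y\neq\emptyset).
\]

Take this vector~$h$ for~$Y=\mc{V}\setminus S$, pick~$j\in S$, and put~$g_u=h_u\iota_j$. An agent~$i\notin\mc{N}(S)$ has~$\overline{H}_i\iota_j=0$ and~$\mc{N}_i\subseteq Y$. By~\eqref{rule}, the vector with entries~$\iota_j^T(Mg)_u$ therefore equals one on the members owned outside~$\mc{N}(S)$. It follows that
\[
\Pr(\mc{R}\not\subseteq\mc{N}(S))\leq\mc{E}(Mg)\leq\|M\|_\Lambda^2\,\mc{E}(g)=\|M\|_\Lambda^2\Pr(\mc{R}\not\subseteq S).
\]
Let~$\|M\|_\Lambda^2\to\theta$ along a sequence on which the distribution of~$\mc{R}$ converges. Rearranging the limit gives~\eqref{rset}.
\end{proof}

When~$\mc{R}$ is a single random vertex, this necessary condition is also sufficient. Write~$p(S)=\sum_{i\in S}p_i$.

\begin{lem}\label{lower}
Let~$\delta'\in[0,1]$, and let~$p$ be a probability vector on~$\mc{V}$ with
\begin{equation}\label{hall}
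p(\partial S)\geq\delta'\,p(\mc{V}\setminus S)\qquad\text{for all nonempty }S\subseteq\mc{V}.
\end{equation}
Then there are an ensemble with at most one member per agent, a fusion rule~$M$ and a diagonal~$\Lambda$ such that~$\|M\|_\Lambda^2\leq1-\delta'$. In particular,~$\delta\geq\delta'$.
\end{lem}
\begin{proof}
Let~$U$ be the support of~$p$, with energy~$\sum_ip_i\|e_i\|^2$. We treat each component~$j$ separately. The agents in~$\mc{N}_j$ copy it from the observations, so that their rows of~$M$ for this component are zero.

For~$Y\subseteq U\setminus\mc{N}_j$, the set~$S=\mc{V}\setminus\mc{N}(Y)$ contains~$j$, and~$Y\subseteq\mc{V}\setminus\mc{N}(S)$. Thus,~\eqref{hall} gives~$p(Y)\leq(1-\delta')p(\mc{N}(Y))$. By (F5), there are numbers~$t_{il}\geq0$, for~$i\in U\setminus\mc{N}_j$ and~$l\in U\cap\mc{N}_i$, such that
\[
\sum_lt_{il}=p_i,\qquad\sum_it_{il}\leq(1-\delta')p_l.
\]
Let agent~$i$ average the~$j$th components of its neighbors' forecasts with weights~$t_{il}/p_i$. By Jensen's inequality, the energy in this component is multiplied by at most~$1-\delta'$. Summing over~$j$ proves the lemma.
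\end{proof}

Let~$\delta_1$ be the largest~$\delta'\in[0,1]$ for which some probability vector satisfies~\eqref{hall}. For fixed~$\delta'$, this is a linear feasibility problem, with one constraint per set~$S$. If~$\Lambda$ is diagonal, then the walk in Lemma~\ref{upper} never moves. Hence,~$1-\delta_1$ is exactly the infimum in~\eqref{theta} restricted to diagonal~$\Lambda$.

\subsection{Regular graphs}
\begin{theorem}\label{regular}
For componentwise observations on a $\Delta$-regular, $\Delta$-vertex-connected graph,
\[
C=\sqrt{\frac{N-1}{N-1-\Delta}}.
\]
One estimate per agent suffices to track every~$a<C$.
\end{theorem}
\begin{proof}
Let~$p$ be uniform and let~$S$ be nonempty. If~$\mc{N}(S)=\mc{V}$, then~\eqref{hall} holds for every~$\delta'\leq1$. Otherwise,~$\partial S$ is a vertex cut, so~$|\partial S|\geq\Delta$, while~$|\mc{V}\setminus S|\leq N-1$. Lemma~\ref{lower} thus applies with~$\delta'=\Delta/(N-1)$. This settles the complete graph.

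Now let~$N>\Delta+1$. Distinct vertices~$i,l$ cannot have~$\mc{N}_i=\mc{N}_l$, since the other~$\Delta-1$ vertices of this set would form a cut. Hence,~$|\mc{N}_i\cap\mc{N}_l|\leq\Delta$. Consequently, whether~$\mc{R}$ has one element or more, at most~$\Delta$ vertices~$j$ satisfy both~$\mc{R}\subseteq\mc{N}_j$ and~$\mc{R}\neq\{j\}$. Summing~\eqref{rset} over the sets~$S=\{j\}$ gives~$\Delta\geq\delta(N-1)$.
\end{proof}

The circulant graphs of~\cite{KJ} join each vertex to the~$\Delta/2$ nearest vertices on either side. They are $\Delta$-vertex-connected~\cite{Har}, so the theorem gives their capacity in closed form.

\subsection{Arbitrary graphs}
The \emph{fractional domination number}~$\gamma$ is the least total weight of a vector~$\mu\geq0$ on~$\mc{V}$ with~$\mu(\mc{N}_j)\geq1$ for all~$j$. For a $\Delta$-regular graph,~$\gamma=N/(\Delta+1)$.

\begin{theorem}\label{domination}
For componentwise observations on any connected graph,
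\[
\frac{1}{5\gamma}\leq1-C^{-2}\leq\frac{1}{\gamma}.
\]
\end{theorem}
\begin{proof}
Taking~$S=\{j\}$ in~\eqref{rset} and adding~$\Pr(\mc{R}=\{j\})$ to both sides gives~$\Pr(\mc{R}\subseteq\mc{N}_j)\geq\delta$. If~$p$ is the distribution of the smallest element of~$\mc{R}$, then~$p(\mc{N}_j)\geq\delta$ for all~$j$. Hence,~$\gamma\delta\leq1$.

For the lower bound, we build a backbone by the usual greedy method for connected domination. Start with one marked vertex. While some vertex is at distance exactly three from the marked set, mark it and join it to that set by a shortest path. Let~$B$ consist of the marked vertices and these paths. It is connected, and every vertex is within distance two of it. The marked vertices have disjoint closed neighborhoods, so there are at most~$\gamma$ of them, and~$|B|\leq3\gamma$.

Assign to each vertex at distance two from~$B$ a \emph{parent}, adjacent both to it and to~$B$. Start from an optimal vector~$\mu$. Add weight one to each vertex of~$B$, and add~$\mu_i$ to the parent of each vertex~$i$ that has one. The total weight is at most~$5\gamma$. By Lemma~\ref{lower}, it suffices to show that~$\partial S$ has weight at least one whenever~$S$ and~$S'=\mc{V}\setminus\mc{N}(S)$ are both nonempty.

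This is clear if~$B$ meets~$\partial S$. Otherwise,~$B$ lies in one of~$S$ and~$S'$, since no edge joins them. Pick~$j$ in the other one. Each~$i\in\mc{N}_j$ lies either in~$\partial S$ or on the same side as~$j$. In the second case,~$i$ is at distance two from~$B$. Its parent is adjacent to both sides, and so lies in~$\partial S$. The weight of~$\partial S$ is therefore at least~$\mu(\mc{N}_j)\geq1$.
\end{proof}

The next result bounds the loss from keeping only one estimate per agent. Its proof uses the standard uncrossing technique of combinatorial optimization.

\begin{theorem}\label{two}
For componentwise observations on any connected graph,~$\delta_1\leq1-C^{-2}\leq2\delta_1$.
\end{theorem}
\begin{proof}
The first inequality is Lemma~\ref{lower}. For the second, we may assume that~$\delta_1<1$. Let~$\delta_1<\delta'\leq1$. Since~\eqref{hall} is infeasible, (F2) gives a distribution~$\alpha$ on nonempty sets~$S$ such that
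\begin{equation}\label{alpha}
\alpha(i\in\partial S)<\delta'\alpha(i\notin S)\qquad\text{for all }i.
\end{equation}
Consider the distributions with the same values~$\alpha(i\in S)$ and no larger values~$\alpha(i\in\mc{N}(S))$. They form a compact set and satisfy~\eqref{alpha}. Choose~$\alpha$ among them to maximize the mean of~$|S|^2$. Suppose that two sets in its support intersect and are not nested. Moving equal probability from them to their union and intersection keeps~$\alpha$ in the compact set and increases this mean. Hence, any two sets in the support are nested or disjoint.

Let~$Y\subseteq\mc{V}$ be nonempty, and pick~$i\in Y$. The sets in the support that contain~$i$ but not all of~$Y$ form a chain. Pick~$l\in Y$ outside the largest of them, or let~$l=i$ if there are none. Every set in the support that does not contain~$Y$ then misses~$i$ or~$l$. Therefore,
\[
\alpha\big(Y\subseteq\mc{N}(S),\,Y\not\subseteq S\big)\leq\alpha(i\in\partial S)+\alpha(l\in\partial S)<2\delta'\alpha(Y\not\subseteq S).
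\]
Average this over~$Y=\mc{R}$, and compare it with~\eqref{rset} averaged over~$\alpha$. We obtain~$\delta<2\delta'$. Now let~$\delta'\downarrow\delta_1$.
\end{proof}

\section{Illustration}\label{exam}
We give two examples with componentwise observations. The first compares~$C$ with~$C_{\rm KJ}$. The second shows that the difference terms in~\eqref{energy} cannot be dropped.

\subsection{The ring}
On a cycle with~$N\geq5$ agents, Theorem~\ref{regular} gives
\[
C=\sqrt{\frac{N-1}{N-3}}=1+\frac{1}{N}+O(N^{-2}).
\]
An optimal rule is explicit and does not depend on~$f$ or~$a$. The agents within distance one of~$j$ copy component~$j$ from the observations. For that component, an agent at distance~$l\geq2$ gives weight~$(N+1-2l)/(N-1)$ to each neighbor that is nearer to~$j$, and the remaining weight to itself. Every column sum of these weights is at most~$(N-3)/(N-1)$, as the proof of Lemma~\ref{lower} requires.

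For comparison, let~$g_i$ be the unit vector whose entry~$i+1+l$ (modulo~$N$) is proportional to $\sin(\pi l/(N-2))$ for~$1\leq l\leq N-3$, and whose other three entries are zero. Then~$D_Hg=0$ and~$g_i^Tg_{i\pm1}=\cos(\pi/(N-2))$. For every stochastic~$W$ on the cycle, each block of~$(W\otimes I_n)g$ thus has norm at least this cosine. It follows that
\[
C_{\rm KJ}\leq\frac{1}{\cos(\pi/(N-2))}=1+O(N^{-2}).
\]
The true margin above one is therefore larger by a factor at least of order~$N$. For~$N=100$, we have~$C>1.0102$, whereas~$C_{\rm KJ}<1.0006$.

\subsection{Cycles with a common hub}
Let~$s$ five-cycles share one vertex~$h$, and write a typical cycle as~$h,i',i,j,j'$. The~$2s$ singletons~$\{i\}$ and~$\{j\}$ have disjoint boundaries. Summing~\eqref{hall} over them gives~$\delta_1\leq1/(2s-1)$.

One can do better by letting two agents maintain identical copies of an estimate. Keep an estimate of weight~$2$ at~$h$. On each cycle, keep estimates of weight~$1$ at~$i'$ and at~$j'$, a shared estimate~$[ij]$ of weight~$1$, and a shared estimate~$[i'j']$ of weight~$1/s$. The total weight is~$3s+3$. A shared estimate may use only what both of its holders receive. In particular,~$[ij]$ observes components~$i$ and~$j$ and can read~$[i'j']$, while~$[i'j']$ can read~$h$. Every estimate can read itself.

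Let~$Y$ be a nonempty set of estimates that do not observe a given component. There are three cases.
\begin{enumerate}[(i)]
\item If~$h\in Y$, then by symmetry the component is~$i$ on some cycle. The set~$Y$ can read~$i'\notin Y$, and it can also read either~$j'\notin Y$ or~$[ij]\notin Y$.
\item If~$h\notin Y$ and~$Y$ contains some~$i'$, $j'$ or~$[i'j']$, then~$Y$ can read~$h$.
\item Otherwise,~$Y$ consists of estimates~$[ij]$, each of which can read its own~$[i'j']$.
\end{enumerate}
In each case, at least a fraction~$2/(3s+3)$ of the weight that~$Y$ can read lies outside~$Y$. The proofs of Lemma~\ref{lower} and Theorem~\ref{main}(a) apply to these estimates unchanged, and they give~$\delta\geq2/(3s+3)$. Thus,~$\delta>\delta_1$ for~$s\geq6$, and diagonal weights do not attain the capacity. Letting~$s\to\infty$ shows that the factor two in Theorem~\ref{two} cannot be replaced by any constant below~$4/3$.

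\section{Conclusions}\label{conc}
For black-box Lipschitz dynamics, with one exchange and one batch of evaluations per step and with guarantees uniform in the block length, the Network Tracking Capacity is a sharp threshold of the graph and the observation models. Time-invariant linear fusion of finitely many estimates tracks every system whose Lipschitz constant is below it. Above it, no estimator tracks the whole class, even without noise. For componentwise observations, the threshold is governed by domination rather than by algebraic connectivity, and it has a closed form on regular graphs of maximal vertex connectivity.

Two questions remain. We do not know whether the infimum in~\eqref{theta} is always attained, or how large an ensemble is needed to approach it. We have also not treated dynamics with a known linear part, for which observability over several steps would play a role.

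\end{document}
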